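# A Nearly Instance-Optimal Branch and Bound Approach to Quadratic Minimization with Few Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic branch and bound method is given for minimizing a quadratic function with $k$ negative eigenvalues, and of arbitrary rank, over a polytope in $R^n$. Let $T$ be the least number of polyhedral cells, each defined by at most $\sigma$ inequalities, on which convex underestimators can prove optimality within $\varepsilon$. For fixed $k$ and $\sigma$ the method finds an $\varepsilon$-optimal solution by solving $O(T\log^{k+1}(2+R/\varepsilon))$ convex quadratic programs, where $R$ is the range of the objective and the constant does not depend on $n$. When $\sigma\ge 2k$, no deterministic method that sees the feasible set only through convex subproblems can bring the exponent below $k$. For a linear function plus a fixed number of products of affine functions, linear subproblems suffice. For rational data the method gives an exact optimum in finite time, also on unbounded polyhedra if the optimal value is finite.

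## 1. Introduction

The subject of this paper is the problem

$$\min\{F(x)=\langle c,x\rangle+\langle x,Qx\rangle \mid x\in D\},\tag{QP}$$

where $D\subset R^n$ is a polyhedron and the symmetric matrix $Q$ has $k\ge1$ negative eigenvalues. It is often given in the multiplicative form

$$\min\Big\{f_0(x)+\sum_{i=1}^m f_i(x)g_i(x)\ \Big|\ x\in D\Big\}\tag{MP}$$

with affine $f_i,g_i$, and then $k\le m$. The problem is NP-hard already for $k=1$ [17].

Phuong and Tuy [18] solve (MP) by rectangular subdivision of the space of $(f_1,\dots,f_m)$, with linear programming bounds. Their Theorem 1 states that the algorithm is finite for every tolerance $\varepsilon>0$ and convergent for $\varepsilon=0$. It gives no estimate of the work. They obtain exact termination only for $m=1$, the case treated by the parametric methods of [14, 19]. They also observe that which subdivision rule and which formulation are efficient depends on the instance.

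The main quantitative results for (QP) concern the worst case. Vavasis [21] showed that a number of convex subproblems proportional to $\varepsilon^{-k/2}$ is enough. Luo, Bai, Lim and Peng [16] analysed a branch and bound method in the space of the negative eigenvectors, and Del Pia [6] recently gave an approximation scheme for fixed $k$ in the Turing model. Finite algorithms can be had by branching on complementarity conditions [4], with a bound exponential in the number of constraints. The growth of trees near minimizers is studied as the cluster problem [8, 13]. Closest in spirit to the present paper are Hansen, Jaumard and Lu [12] and Bachoc, Cesari and Gerchinovitz [3], who compare a Lipschitz optimization algorithm with the best possible one on each instance. There the form of the bound is fixed in advance.

Our purpose is to give one algorithm that competes, on each instance of (QP), with all choices of cells and convex underestimators at once. Let $T_\sigma(\varepsilon)$ be the least number of cells, each defined by at most $\sigma$ inequalities, that prove $\varepsilon$-optimality. The cells may lie in any directions of $R^n$, and each may use the exact convex envelope of $F$. For bounded $D$ and $\varepsilon>0$ the algorithm solves at most

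$$(k+1)^{O(k^2)}\,2^{O(\sigma^2)}\;T_\sigma(\varepsilon)\,\log^{k+1}(2+R/\varepsilon)\tag{1}$$

convex quadratic programs, for all $\sigma$ simultaneously, where $R=\max_DF-\min_DF$ (Theorem 1). For (MP) it can be run with linear programs only, with $m$ in place of $k$ in the first factor. For fixed $m$ it therefore never needs more than a polylogarithmic multiple of the number of subproblems used in [18], whatever subdivision rule is chosen there. On some instances it needs $O(\log^{m+1}(1/\varepsilon))$ subproblems, while rectangular methods and methods based on a fixed quadratic d.c. decomposition need of order $\varepsilon^{-m/2}$. For rational data it is finite with $\varepsilon=0$, for every $m$ (Theorem 2). The exponent in (1) is within one of the best possible in an oracle model (Theorem 3). The comparison does not extend to bounds built from products of arbitrarily many constraints of $D$, or to complementarity branching.

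The algorithm works with simplices of near-optimal points on which $F$ is nearly affine. It enlarges them as far as possible and merges those that almost coincide. Each simplex supplies its own branching directions. The simplices behave like Macbeath regions of a convex body, which are comparable as soon as their shrunken copies overlap [9]; see [1] for hierarchies of such regions. The volume-doubling exchanges are those used for barycentric spanners [2], and counting near-optimal points level by level follows [3].

Sec. 2 defines certificates, and Sec. 3 relates their size to a covering number of the near-optimal set. Sec. 4 develops the operations on simplices, which Sec. 5 assembles into the algorithm. Sec. 6 treats exact solution. Sec. 7 contains the lower bound and two examples.

## 2. Optimality Certificates

Until Sec. 6, $D$ is a nonempty polytope. Logarithms are to base 2. We write

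$$q(u,v)=\langle u,Qv\rangle,\quad q(v)=q(v,v),\quad F^*=\min_DF,\quad E(t)=\{x\in D\mid F(x)\le F^*+t\}.$$

If $G$ is a quadratic function with quadratic part $q$, such as $F$ or $q(\cdot-p)$, then

$$G\Big(\sum\mu_ix_i\Big)=\sum\mu_iG(x_i)-\tfrac12\sum_{i,j}\mu_i\mu_j\,q(x_i-x_j)\qquad\text{when }\sum\mu_i=1.\tag{2}$$

Similarly,

$$q\Big(\sum\mu_ix_i,\sum\nu_ix_i\Big)=-\tfrac12\sum_{i,j}\mu_i\nu_j\,q(x_i-x_j)\qquad\text{when }\sum\mu_i=\sum\nu_i=0.\tag{3}$$

Applying (2) to the midpoint of two feasible points gives

$$q(x-x')\le4t\quad(x,x'\in E(t)),\qquad |q(x-x')|\le4R\quad(x,x'\in D).\tag{4}$$

Let $\sigma\ge1$. A *cell* is a subset of $\operatorname{aff}D$ defined by at most $\sigma$ linear inequalities. An *$\varepsilon$-certificate* is a finite family of pairs $(S,\ell)$, where $S$ is a cell and $\ell$ is a convex function with $\ell\le F$ on $S$, such that for each $x\in D$ some pair satisfies $x\in S$ and $\ell(x)\ge F^*-\varepsilon$. We denote by $T_\sigma(\varepsilon)$ the least size of an $\varepsilon$-certificate, with $T_\sigma(\varepsilon)=+\infty$ if there is none. It is nonincreasing in $\varepsilon$ and $\sigma$.

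If $x\pm v\in S$, then $\ell(x)\le\frac12(F(x+v)+F(x-v))=F(x)+q(v)$. Hence

$$x\in E(t),\quad \ell(x)\ge F^*-\varepsilon,\quad x\pm v\in S\quad\Longrightarrow\quad q(v)\ge-(t+\varepsilon).\tag{5}$$

*Remark 1.* The fathomed cells of a completed branch and bound run form a certificate. In Algorithm 1 of [18] a rectangle $[a,b]$ gives the cell $\{a_i\le f_i\le b_i,\ g_i\ge0\}$ with $\ell=f_0+\sum a_ig_i$, so $\sigma=3m$. Rectangles in all the factors, with McCormick bounds, have $\sigma=4m$. Boxes in $k$ linear forms, as in [16, 21], have $\sigma=2k$. The definition also allows semidefinite bounds built from the inequalities of a cell, and a different reformulation of $F$ on every cell.

Two further methods reduce to this setting.

**Proposition 1.** (i) *If $m=1$ and the parametric linear program of [18, Sec. 5] has $N$ basis intervals, then $T_3(0)\le2N$.*

(ii) *Let $\rho=\operatorname{rank}Q$ and $\varepsilon>0$. Suppose $D$ is covered by $N$ bounded boxes of $R^n$, and on each box $F$ has a convex underestimator that is at least $F^*-\varepsilon$ at the feasible points of the box. Then $T_{2\rho}(2\varepsilon)\le\binom n\rho N$.*

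*Proof.* (i) The parametric program minimizes $f_0+yg_1$ over $D\cap\{f_1=y\}$. On a basis interval $[a,b]$ its dual solution is affine in $y$. This gives affine functions $u(y),v(y)$ such that $\ell_y:=u(y)+v(y)f_1-yg_1\le f_0$ on $D$ and $u(y)+v(y)y\ge F^*$. Taking $y=f_1(x)$, we get $f_1g_1\ge F^*-\max(\ell_a,\ell_b)$ on the strip $a\le f_1\le b$. Use $\ell=f_0+F^*-\ell_a$ on the part of the strip where $\ell_a\ge\ell_b$, and $\ell=f_0+F^*-\ell_b$ on the other part.

(ii) Let $S$ be a box that meets $D$. Separate strictly the convex hull of the epigraph of $F|_S$ from $(S\cap D)\times\{F^*-2\varepsilon\}$. This gives an affine $\ell$ with $\ell<F$ on $S$ and $\ell>F^*-2\varepsilon$ on $S\cap D$, and we may perturb $\ell$ to be generic. Write $q(x)=q_0(\Lambda x)$ with a $\rho\times n$ matrix $\Lambda$ of rank $\rho$. For $z\in\Lambda S$ put

$$\varphi(z)=\max\{\ell(x)-\langle c,x\rangle\mid x\in S,\ \Lambda x=z\}\le q_0(z).$$

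For each of the at most $\binom n\rho$ bases the reduced costs are nonzero and fix the nonbasic variables. So the $z$ for which the basis is optimal form a parallelepiped, on which $\varphi$ is affine. Take the preimages of these parallelepipeds as cells, with the underestimator $\langle c,x\rangle+\varphi(\Lambda x)$. It is at least $\ell(x)$ for $x\in S$. ∎

## 3. Reduction to a Covering Problem

For $\eta>0$ let $\chi(\eta)$ be the least number of sets that cover $E(2\eta)$ and within each of which

$$q(x-x')\ge-2\eta.$$

We call such sets *classes*. The work of the algorithm will be bounded in terms of $\chi$. Here we bound $\chi$ in terms of $T_\sigma$, beginning with a statement on matrices. Its proof uses maximum volume pivoting [11] and a count modelled on the dimension bound for tight spans [7].

**Proposition 2.** *Let $B$ be a symmetric matrix of order $r\le\sigma$ with at most $k$ negative eigenvalues and spectral norm at most $\alpha$, where $\alpha\ge1$. For $\xi\in[0,1]^r$ put $\Xi=\operatorname{diag}(\xi)$. The set of $\xi$ with $\Xi B\Xi\succeq-I$ can be covered by $2^{O(\sigma^2)}(\log2\alpha)^{\min(k,\sigma)}$ sets, within each of which*

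$$\langle\xi-\xi',B(\xi-\xi')\rangle\ge-1/(4\sigma).$$

*Proof.* Fix such a $\xi$, put $N=\Xi B\Xi$, and write $N+I$ as the Gram matrix of vectors $b_1,\dots,b_r$. Choose an index set $P$ maximizing $\det(N+I)_P/(2\sigma)^{|P|}$, the empty determinant being 1. Let $J$ be its complement. For $j\in J$ write $b_j=\sum_{i\in P}M_{ij}b_i+b_j^\perp$, with $b_j^\perp$ orthogonal to all $b_i$, $i\in P$.

Adding an index to $P$ shows that $\|b_j^\perp\|^2\le2\sigma$. Exchanging an index shows that $|M_{ij}|\le1$. Removing an index shows that the diagonal entries of $(N+I)_P^{-1}$ are at most $1/(2\sigma)$, so $(N+I)_P\succeq2I$. The form of $N$ at $(u,v)\in R^P\times R^J$ equals

$$\Big\|\sum_{i\in P}(u+Mv)_ib_i\Big\|^2+\Big\|\sum_{j\in J}v_jb_j^\perp\Big\|^2-\|u\|^2-\|v\|^2.$$

Since $\|u\|^2\le2\|u+Mv\|^2+2\|Mv\|^2$, this is at least $-(2\sigma^2+1)\|v\|^2$. For $u=-Mv$ it is at most $2\sigma^2\|v\|^2$. Hence the Schur complement of $N_P$ in $N$ has entries of modulus at most $3\sigma^2$.

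From $N_P\succeq I$ we get $B_P\succeq I$. Let $3\sigma^2\Sigma$ be the Schur complement of $B_P$ in $B$. The matrix $\Sigma$ depends on $\xi$ only through $P$, has at most $k$ negative eigenvalues, and satisfies

$$|\Sigma_{ij}|\le\alpha^2,\qquad|\Sigma_{ij}|\,\xi_i\xi_j\le1\qquad(i,j\in J).$$

Increase $\xi_J$ to a vector $\mu\in[0,1]^J$ that is maximal subject to $|\Sigma_{ij}|\mu_i\mu_j\le1$. For each $i$, either $\mu_i=1$ or $|\Sigma_{ij}|\mu_i\mu_j=1$ for some $j$. In particular $\mu_i\ge\alpha^{-2}$.

Form a graph on $J$, loops allowed, by joining $i$ and $j$ when $|\Sigma_{ij}|\mu_i\mu_j\ge1/(2\sigma)$. Mark $i$ when $\mu_i=1$. Call a component *free* if it has no loop and no mark. Each free component contains a pair $i\ne j$ with $|\Sigma_{ij}|\mu_i\mu_j=1$; select one such pair in each. On the selected indices, the matrix $(\mu_i\Sigma_{ij}\mu_j)$ differs by a matrix of norm at most $1/2$ from a direct sum of $2\times2$ blocks with eigenvalues $\pm1$. So there are at most $\min(k,\sigma)$ free components.

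Put $l_i=\lceil\log\mu_i\rceil$, and fix $P$, the graph and the marks. At a marked vertex $l_i=0$. At a vertex with a loop, $l_i$ has $O(\log2\sigma)$ possible values. The same holds at any vertex once the value at a neighbour is known. At one chosen vertex of each free component there are $O(\log2\alpha)$ possible values. Altogether there are $2^{O(\sigma^2)}(\log2\alpha)^{\min(k,\sigma)}$ possible pairs $(P,l)$.

Divide each $[0,2^{l_i}]$ into $8\sigma^3$ equal intervals. Group the vectors $\xi$ according to $(P,l)$ and the intervals containing the $\xi_i$, $i\in J$. Within a group $|\xi_i-\xi_i'|\le\mu_i/(4\sigma^3)$ for $i\in J$. Since $B_P\succ0$,

$$\langle\xi-\xi',B(\xi-\xi')\rangle\ge3\sigma^2\langle\xi_J-\xi'_J,\Sigma(\xi_J-\xi'_J)\rangle\ge-\frac{3\sigma^4}{16\sigma^6}\ge-\frac1{4\sigma}.\qquad∎$$

**Proposition 3.** *For $0<\varepsilon\le\eta$,*

$$\chi(\eta)\le2^{O(\sigma^2)}\,T_\sigma(2\varepsilon)\,\log^k(2+R/\eta).$$

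*Proof.* Fix a pair $(S,\ell)$ of a $2\varepsilon$-certificate. We have to cover by classes the set $G$ of all $x\in S\cap E(2\eta)$ with $\ell(x)\ge F^*-2\varepsilon$, which we may assume nonempty. By (5),

$$x\in G,\quad x\pm v\in S\quad\Longrightarrow\quad q(v)\ge-4\eta.\tag{6}$$

Let $h:R^n\to R^\sigma$ collect the linear forms defining $S$, and let $Z$ be the space of directions of $\operatorname{aff}D$ on which $h$ vanishes. Applying (6) to large multiples of $z\in Z$ shows that $q\ge0$ on $Z$.

Take a simplex of maximum volume in $h(D)$. With respect to it, all points of $h(D)$ have barycentric coordinates in $[-1,1]$. The points of $h(S)$ with coordinates in $[-1,1]$ form a polytope defined by at most $3\sigma+2$ inequalities. By Carathéodory's theorem it is a union of $2^{O(\sigma^2)}$ simplices. Fix one of them, with vertices $h(v_0),\dots,h(v_r)$, $r\le\sigma$. Each $v_i$ can be taken to be an affine combination of at most $\sigma+1$ points of $D$, with coefficients in $[-1,1]$. At the cost of a further factor $\sigma+1$, it is enough to cover the set $G'$ of $x\in G$ for which $h(x)$ lies in this simplex and its barycentric coordinates satisfy $\xi_0\ge\xi_1,\dots,\xi_r$.

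Put $e_i=v_i-v_0$ and $\Omega=8(\sigma+1)^2R+\eta$. By (3) and (4), $|q(e_i,e_j)|\le\Omega$ and $|q(e_i,x-x')|\le\Omega$ for $x,x'\in D$. Define

$$\tilde q(v)=q(v)+\frac{\eta}{\sigma\Omega^2}\sum_{i=1}^rq(e_i,v)^2.$$

Then $\tilde q\ge q$ everywhere, and $\tilde q\le q+\eta$ on $D-D$. For $v=u+z$ with $u=\sum\zeta_ie_i$ and $z\in Z$ we have $q(v)=q(z)+2\sum\zeta_iq(e_i,v)-q(u)$. Completing squares gives $\tilde q(v)\ge-2\sigma\Omega^2\|\zeta\|^2/\eta$. Also $\tilde q(u)\le2\sigma\Omega\|\zeta\|^2$. Therefore

$$\langle\zeta,B\zeta\rangle=\frac1{4\sigma\eta}\min_{z\in Z}\tilde q\Big(\sum\zeta_ie_i+z\Big)$$

defines a symmetric matrix $B$ of norm at most $\alpha=(\Omega/\eta)^2$. The minimizer can be chosen linear in $\zeta$, so $B$ has at most $k$ negative eigenvalues.

Let $x\in G'$, $\|\zeta\|=1$ and $z\in Z$. The vector $v=\sigma^{-1/2}\sum\zeta_i\xi_ie_i+z$ changes each barycentric coordinate $\xi_i$, including $\xi_0$, by at most $\xi_i$. Thus $x\pm v\in S$, and (6) gives $\Xi B\Xi\succeq-I$. Now apply Proposition 2. If $x,x'\in G'$ fall in the same set, then

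$$q(x-x')\ge\tilde q(x-x')-\eta\ge4\sigma\eta\langle\xi-\xi',B(\xi-\xi')\rangle-\eta\ge-2\eta.$$

The count follows because $\log2\alpha=O(\log2\sigma)\log(2+R/\eta)$. ∎

## 4. Bounding Procedure

Fix a linear map $f:R^n\to R^m$ such that

$$q(v)\ge0\quad\text{whenever }f(v)=0.\tag{7}$$

One can always take $m=k$, by diagonalizing $q$ and keeping the coordinates with negative coefficients. For rational $Q$ this takes polynomial time [5]. For (MP) one can instead take the linear parts of $f_1,\dots,f_m$, and then $q=0$ on $\ker f$.

Let $d=\dim f(D)$ and $s=d+1$. If $d=0$ the problem is convex, so assume $d\ge1$. Let $V$ be the space of vectors $v$ such that $f(v)$ is a direction of $\operatorname{aff}f(D)$.

From now on a *simplex* is a list $X=(p_0,\dots,p_d)$ of points of $D$ with affinely independent images $f(p_i)$. Its *volume* is that of its image, and its barycentre is denoted by $\bar p$. Let $\lambda_0(x),\dots,\lambda_d(x)$ be the barycentric coordinates of $f(x)$, and let

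$$\gamma_i(x)=\langle\nabla F(p_i),x-p_i\rangle=F(x)-F(p_i)-q(x-p_i).$$

These functions are affine, and we write $\lambda_i[v],\gamma_i[v]$ for their linear parts. Each simplex carries a *level* $\eta>0$. We define

$$|v|_X=\max\Big\{\sum_i|\lambda_i[v]|,\ \max_i|\gamma_i[v]|/\eta\Big\}\qquad(v\in V),$$

$$C(X,M)=\{x\in D\mid |x-p_0|_X\le M\},\qquad U(X,t)=\{x\in E(t)\mid |q(x-p_i)|\le t\ \ \forall i\}.$$

The simplex is *$t$-flat* if $X\subset U(X,t)$. If $X$ is $\eta$-flat and $t\ge\eta$, then

$$x\in U(X,t)\Rightarrow|\gamma_i(x)|\le2t\ \ \forall i,\qquad\quad x\in E(t),\ |\gamma_i(x)|\le t'\ \ \forall i\ \Rightarrow\ x\in U(X,t+t').\tag{8}$$

**Proposition 4.** *Let $X$ be $\eta$-flat. Then $\operatorname{conv}X\subset E(3\eta/2)$, and the following hold.*

(i) *If $p_0\in U(X,t_0)$, $x\in U(X,t)$ and $0\le\theta\le1$, then $p_0+\theta(x-p_0)\in U(X,t_0+2\theta t)$.*

(ii) *Let $y$ be a convex combination of $X$ with all weights at least $1/N$. If $t\ge\eta$, $x\in E(t)$ and $q(x-y)\ge-t$, then $x\in U(X,6Nt)$.*

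(iii) *Let $X'$ be $\eta$-flat too. Let $y,y'$ be convex combinations of $X,X'$ respectively, with all weights at least $1/(2s)$. If $q(y-y')\ge-2\eta$, then $X'\subset U(X,288s^2\eta)$.*

*Proof.* The first claim and (i) follow from (2). In (ii), if $\mu_i$ are the weights, (2) gives $\sum\mu_iq(x-p_i)\ge-t-\eta/2$. By (4) every $q(x-p_i)$ is at most $4t$. Hence $\mu_iq(x-p_i)\ge-6t$ for each $i$. For (iii), apply (ii) to $X'$ and the point $y\in E(2\eta)$ to get $y\in U(X',24s\eta)$. Then apply (ii) to $X$ and each vertex of $X'$, with $t=24s\eta$. ∎

The next proposition shows that a flat simplex provides a convex approximation of $F$ adapted to its neighbourhood.

**Proposition 5.** *Suppose $|q(p_i-p_j)|\le\eta$ for all $i,j$.*

(i) *On $V$ one has $q=q^++b$, where $q^+$ is positive semidefinite and $|b(v,v')|\le2\eta|v|_X|v'|_X$. If $q=0$ on $\ker f$, then $q^+=0$.*

(ii) *Let $M\ge1$ and $0<\delta\le1$. By solving at most $2\lceil8sM/\delta\rceil^{2s}$ convex quadratic programs one obtains a set $W\subset D$, of at most that size, such that for every $x\in C(X,M)$ some $w\in W$ satisfies*

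$$|w-x|_X\le\delta,\qquad F(w)\le F(x)+\delta\eta.$$

*If $q=0$ on $\ker f$, the programs are linear.*

We call $W$ an *$(M,\delta)$-net* of $X$.

*Proof.* (i) For $v\in V$ put $u=\sum\lambda_i[v]p_i$. Then $v-u\in\ker f$, so $q^+(v):=q(v-u)\ge0$. The remainder is

$$b(v,v')=q(u,v')+q(v,u')-q(u,u').$$

Since $\sum\lambda_i[v]=0$, we have $2q(u,v')=\sum\lambda_i[v]\gamma_i[v']$. Together with (3), this bounds each of the three terms by $\frac12\eta|v|_X|v'|_X$.

(ii) On $C(X,M)$ the $2s$ functions $\lambda_i[x-p_0]$ and $\gamma_i[x-p_0]/\eta$ take values in $[-M,M]$. Divide $[-M,M]^{2s}$ into cubes of side at most $\delta/(4s)$. The part $P$ of $D$ mapped into one cube has diameter at most $\delta/4$ in $|\cdot|_X$. If $P\ne\emptyset$, find $x^0\in P$ and let $w$ minimize over $P$ the function $F(x)-b(x-x^0,x-x^0)$. This function has quadratic part $q^+$ on $x^0+V$, and differs from $F$ on $P$ by at most $\delta^2\eta/8$. So the two inequalities hold for all $x\in P$, even with $\delta/4$ in place of $\delta$. ∎

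Put $K=200s$. A simplex $X$ of level $\eta$ is *saturated* if it is $\eta$-flat and

$$U(X,t\eta)\subset C(X,Kt)\qquad\text{for all }t\ge1.\tag{9}$$

**Enlargement Procedure** (at level $\eta$, for an $(\eta/2)$-flat simplex $X$)

1. Compute a $(K,1)$-net $W$ of $X$.
2. Look for $w\in W$ and $i\ge1$ such that
$$F(w)\le F(p_0)+4\eta,\qquad\max_j|\gamma_j(w)|\le7\eta,\qquad|\lambda_i(w)|\ge96.$$
If there are none, stop. Otherwise replace $p_i$ by $p_0+(w-p_0)/48$ and return to 1.

**Proposition 6.** *Throughout the procedure $X$ is $\eta$-flat. Each exchange at least doubles the volume. The procedure stops, and its output is saturated.*

*Proof.* We show by induction that $X$ is $\eta$-flat and $p_0\in U(X,\eta/2)$. A point $w$ passing the test lies in $E(5\eta)$, hence in $U(X,12\eta)$ by (8). By Proposition 4(i) the new vertex $p$ lies in $U(X,\eta)$. Moreover $|q(p-p_0)|\le12\eta/48^2\le\eta/2$. This completes the induction. The volume is multiplied by $|\lambda_i(p)|\ge2$, and since $D$ is bounded the procedure stops.

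Suppose that at the end some $x\in U(X,t\eta)$ has $|x-p_0|_X>Kt$. Choose $\theta<1/t$ such that $x'=p_0+\theta(x-p_0)$ satisfies $|x'-p_0|_X=K$. By Proposition 4(i), $x'\in U(X,3\eta)$. By (8), the net point $w$ associated with $x'$ meets the first two conditions of the test. Now $|w-p_0|_X\ge K-1$, whereas $|\gamma_j[w-p_0]|\le9\eta$ for all $j$. Therefore

$$K-1\le\sum_{i\ge0}|\lambda_i[w-p_0]|\le2d\max_{i\ge1}|\lambda_i(w)|.$$

So $w$ meets the third condition as well, a contradiction. ∎

To merge simplices without comparing all pairs, we attach a key to each. Fix affine coordinates $z_1,\dots,z_d$ on $\operatorname{aff}f(D)$, regarded as functions of $x$. On the span of $1,z_1,\dots,z_d$, a simplex $X$ defines the Euclidean norm

$$\|\phi\|_X^2=\frac1s\sum_i\phi(p_i)^2.$$

Set $\phi_0=o_0=1$. For $j=1,\dots,d$, choose the integer $n_j$ such that

$$2^{n_j}z_j=o_j+\sum_{i<j}t_i\phi_i,\qquad o_j\perp\phi_0,\dots,\phi_{j-1},\qquad1\le\|o_j\|_X<2.$$

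Round each $t_i$ down to a multiple $\tilde t_i$ of $1/(24s^2)$, and put $\phi_j=2^{n_j}z_j-\sum_{i<j}\tilde t_i\phi_i$. The *key* of $X$ is $(\phi_1,\dots,\phi_d)$.

**Proposition 7.** (i) *If two $\eta$-flat simplices $X,X'$ have the same key, then $X'\subset U(X,288s^2\eta)$.*

(ii) *The saturated simplices of level $\eta$ have at most $s^{O(s^2)}\chi(\eta)$ different keys.*

*Proof.* By induction on $j$, $\|\phi_j-o_j\|_X\le1/(8s)$ and $\|\phi_j\|_X\le3$. Since the $o_j$ are orthogonal, it follows that

$$\Big\|\sum_ju_j\phi_j\Big\|_X\ge\tfrac12\|u\|,\qquad|\phi_j(\bar p)|\le\frac1{8s}\quad(j\ge1).\tag{10}$$

(i) Write $\lambda_i=\sum u_j\phi_j$. As $\|\lambda_i\|_X=s^{-1/2}$, we have $\|u\|\le2s^{-1/2}$. The second inequality in (10) holds at both barycentres, so $|\lambda_i(\bar p')-1/s|\le1/(2s)$. Thus $y=\sum\lambda_i(\bar p')p_i$ has all weights at least $1/(2s)$. Since $f(y)=f(\bar p')$, (7) gives $q(y-\bar p')\ge0$, and Proposition 4(iii) applies.

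(ii) Barycentres lie in $E(2\eta)$. Consider the simplices whose barycentres lie in one class. For any two of them, Proposition 4(iii) and (9) give $X'\subset C(X,288s^2K)$. Hence $\|\cdot\|_{X'}\le\Gamma\|\cdot\|_X$ with $\Gamma=\sqrt s\,(288s^2K+1)$.

The distance from $z_j$ to the span of $1,z_1,\dots,z_{j-1}$ therefore varies by at most a factor $\Gamma$, and $n_j$ takes $O(\log\Gamma)$ values. Suppose two of the simplices share $\phi_0,\dots,\phi_{j-1}$ and $n_j$. Then $\phi_j'-\phi_j=\sum_{i<j}u_i\phi_i$, where the $u_i$ are multiples of $1/(24s^2)$ and $\|u\|\le12\Gamma$ by (10). So each $\phi_j$ has $s^{O(s)}$ possible values once its predecessors are given. ∎

## 5. Branch and Bound Method

We first construct a starting simplex $X_0$, as in [2]. Take $p_0\in D$. Given $p_0,\dots,p_{j-1}$, take an affine function of $f(x)$ that vanishes at these points but not on all of $D$, and let $p_j$ maximize its modulus on $D$. When no such function remains, we have found $d$ and a simplex. These functions, normalized, are coordinates in which $f(D)\subset[-1,1]^d$ and the simplex has volume $1/d!$. As long as some $|\lambda_i|$ exceeds 2 on $D$, replace $p_i$ by a maximizer. Each replacement doubles the volume at least. After $(m+1)^{O(1)}$ linear programs we have $|\lambda_i|\le2$ on $D$ for all $i$. We use $\lambda_1,\dots,\lambda_d$ of this simplex as the coordinates $z_j$.

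Compute $\omega=\max_i\max_D|\gamma_i|$ and set $\eta_0=19s^2\omega$. Since $\gamma_i(x)=4F(\frac{x+p_i}2)-3F(p_i)-F(x)$, we have $\eta_0\le76s^2R$. Since $\gamma_i(p_j)+\gamma_j(p_i)=-2q(p_i-p_j)$, Proposition 5(i) applies at every level $\eta>\omega$. At such a level $|x-p_i|_{X_0}\le3s$ on $D$. Hence $q(x-p_i)\ge-18s^2\omega$ on $D$, and so $F(p_i)\le F^*+\eta_0$.

If $\omega=0$, then $p_0$ is optimal. Otherwise $X_0$ is saturated at level $\eta_0$, because $D\subset C(X_0,K)$, and by (4) every optimal solution lies in $U(X_0,4\eta_0)$.

We shall use the constants

$$A=8(288s^2K)^2,\qquad\tau=\frac1{56A},\qquad H=\frac{18sK}\tau,\qquad\delta=\frac1{(30H)^2}.$$

They and their reciprocals are at most $s^{O(1)}$. For $w\in D$, let $X(w)$ be the image of the list $(\bar p,p_1,\dots,p_d)$ under the map $y\mapsto w+\tau(y-w)$.

**Algorithm 1** (tolerance $\varepsilon>0$)

*Step 0.* Construct $X_0$ and $\eta_0$. If $\eta_0=0$, return $p_0$. Otherwise put $\mathcal S_0=\{X_0\}$ and $j=0$.

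*Step 1.* Put $\eta=\eta_j=2^{-j}\eta_0$. Compute a $(KA,\delta)$-net $W(X)$ of each $X\in\mathcal S_j$. Let $CBV$ be the least value of $F$ at the feasible points found so far. If $\eta\le2\varepsilon$, return a point attaining $CBV$.

*Step 2.* Delete from each $W(X)$ the points $w$ with $F(w)>CBV+\eta/16$ or $\max_i|\gamma_i(w)|>3A\eta$.

*Step 3.* For each remaining $w\in W(X)$, apply the Enlargement Procedure to $X(w)$ at level $\eta/2$.

*Step 4.* Form $\mathcal S_{j+1}$ by keeping one of the resulting simplices for each key. Increase $j$ by one and return to Step 1.

**Proposition 8.** *Let $X$ be saturated at level $\eta$, and let $w\in E(\eta/8)\cap U(X,4A\eta)$.*

(i) *$X(w)$ is $(\eta/4)$-flat, and its enlargement at level $\eta/2$ takes $O(s\log s)$ exchanges.*

(ii) *Suppose in addition that $w\in E(\delta\eta)$ and $|w-x^*|_X\le\delta$ for an optimal solution $x^*\in U(X,A\eta)$. Then the enlarged simplex $X'$ satisfies $x^*\in U(X',3\eta)$.*

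*Proof.* (i) For $y\in\operatorname{conv}X$, (2) gives $|q(w-y)|\le5A\eta$, and then

$$F(w+\tau(y-w))\le F^*+\eta/8+7A\tau\eta=F^*+\eta/4.$$

By (3), $|q|\le2\tau^2\eta\le\eta/4$ on differences of vertices of $X(w)$. This proves flatness.

The vertex $p_0'=(1-\tau)w+\tau\bar p$ is never exchanged. So any vertex $p$ occurring during the enlargement satisfies $p\in E(\eta/2)$ and $|q(p-p_0')|\le\eta/2$. By (2),

$$(1-\tau)q(p-w)+\tau q(p-\bar p)=q(p-p_0')+\tau(1-\tau)q(w-\bar p)\ge-\eta.$$

By (4), $q(p-w)\le2\eta$ and $q(p-\bar p)\le6\eta$. Consequently

$$q(p-\bar p)\ge-3\eta/\tau,\qquad q(p-w)\ge-2\eta.\tag{11}$$

Proposition 4(ii) and (9) now give $p\in C(X,H)$. By Hadamard's inequality the volume never exceeds $(H+1)^s$ times that of $X$. It starts at $\tau^d/s$ times that of $X$ and at least doubles at each exchange. This gives the stated bound.

(ii) Let $p$ be a vertex of $X'$, and put $e=w-x^*$, $v=p-x^*$. Since $x^*\in C(X,KA)\subset C(X,H)$, we have $|v|_X\le2H$. Use the decomposition of Proposition 5(i) for $X$. By (4), $q(e)\le4\delta\eta$, and

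$$q^+(e)\le4\delta\eta+2\delta^2\eta\le6\delta\eta,\qquad q^+(v)\le2\eta+8H^2\eta\le12H^2\eta.$$

The Cauchy–Schwarz inequality for $q^+$, together with the bound on $b$, yields $|q(e,v)|\le13H\sqrt\delta\,\eta$. With (11) we obtain

$$q(v)=q(p-w)+2q(e,v)-q(e)\ge-2\eta-\tfrac{26}{30}\eta-4\delta\eta\ge-3\eta.$$

Finally $q(v)\le2\eta$ by (4). ∎

**Theorem 1.** *Let $D$ be a nonempty polytope, let $f:R^n\to R^m$ satisfy (7), and let $\varepsilon>0$. Algorithm 1 stops with an $\varepsilon$-optimal solution. For every $\sigma\ge1$, the number of convex quadratic programs it solves is at most*

$$(m+1)^{O(m^2)}\,2^{O(\sigma^2)}\;T_\sigma(2\varepsilon)\,\log^{k+1}(2+R/\varepsilon),$$

*with absolute implied constants. One may always take $m=k$. For (MP), with $f$ the linear part of $(f_1,\dots,f_m)$, all these programs are linear.*

*Proof.* Fix an optimal solution $x^*$. We claim that all members of $\mathcal S_j$ are saturated at level $\eta_j$, and that $x^*\in U(X,A\eta_j)$ for some $X\in\mathcal S_j$. This holds for $j=0$. Assume it for $j$, and write $\eta=\eta_j$, $\eta'=\eta/2$.

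By (9), $x^*\in C(X,KA)$. So $W(X)$ contains a point $w^*\in E(\delta\eta)$ with $|w^*-x^*|_X\le\delta$. Hence $CBV\le F^*+\eta/16$, and the answer is correct if the algorithm stops at this stage. By (8), $w^*$ survives Step 2. Also by (8), every surviving point satisfies the hypothesis of Proposition 8 for its own simplex. Thus Step 3 is well defined and produces saturated simplices. The simplex $X'$ produced from $w^*$ has $x^*\in U(X',6\eta')$.

Let $X''$ be the simplex kept for the key of $X'$. By Proposition 7(i) and (9), both $x^*$ and the vertices $p$ of $X''$ lie in $C(X',288s^2K)$. Proposition 5(i) for $X'$ gives $q(x^*-p)\ge-A\eta'$, and (4) gives $q(x^*-p)\le4\eta'$. So $x^*\in U(X'',A\eta')$, and the claim is proved.

By Propositions 5(ii) and 8(i), each member of $\mathcal S_j$ gives rise to $s^{O(s)}$ subproblems in Steps 1–3. By Proposition 7(ii), $|\mathcal S_j|\le s^{O(s^2)}\chi(\eta_j)$. Every stage $j\ge1$ that is reached has $\eta_j>\varepsilon$. The total number of subproblems is therefore at most

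$$(m+1)^{O(m^2)}\Big(1+\sum_{j\ge1,\ \eta_j>\varepsilon}\chi(\eta_j)\Big).\tag{12}$$

The sum has at most $\log(2+76s^2R/\varepsilon)$ terms, and Proposition 3 bounds each of them. ∎

*Remark 2.* The worst-case exponent of [21] is retained. For $X_0$, the form $b$ of Proposition 5 depends only on the quantities $\lambda_i[v]$ and $\gamma_i[v]/\eta_0$, which are at most 4 in modulus on $D-D$. It vanishes when all $\lambda_i[v]=0$, a subspace of codimension $d$. So in these variables it has at most $d$ negative eigenvalues, each of modulus $O(s\eta_0)$. A grid in the corresponding eigenspace gives $\chi(\eta_j)\le s^{O(s)}2^{jd/2}$. With $m=k$, (12) is then at most $(k+1)^{O(k^2)}(1+R/\varepsilon)^{k/2}$.

## 6. Finite Algorithm for Rational Data

We use two known results. A rational convex quadratic program can be solved exactly in polynomial time [15]. A quadratic function that is bounded below on a nonempty polyhedron attains its minimum [10], and for rational data it does so at a rational point of polynomial size [20].

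**Theorem 2.** *Let $F$, $D$ and a map $f$ satisfying (7) be rational, of total size $L$. Suppose that $D$ is a nonempty polyhedron on which $F$ is bounded below. Then Algorithm 1, with the additions described below, finds an exact optimal solution in finite time. For every $\sigma\ge1$ its running time on a Turing machine is at most*

$$(m+1)^{O(m^2)}\,2^{O(\sigma^2)}\;T_\sigma(0)\,L^{O(k)}.$$

*Proof.* Intersect $D$ with a cube of side $2^{L^{O(1)}}$ that contains an optimal solution. This leaves $F^*$ unchanged and does not increase $T_\sigma$. So we may assume that $D$ is a polytope and $R\le2^{L^{O(1)}}$.

We first keep the numbers short. A simplex of stage $j$ has its vertices in $D$, and its volume is at least $(\tau^d/s)^j$ times that of $X_0$. By Cramer's rule, the functions $\lambda_i$ have Lipschitz constants at most $2^{(L+j)^{O(1)}}$ on $D$. The same is true of $\gamma_i/\eta_j$ and $F/\eta_j$. Replace every net point $w$ by a vertex of the intersection of $D$ with a dyadic cube of side $2^{-(L+j)^{O(1)}}$ containing $w$. Because of the margin left in the proof of Proposition 5(ii), the result is still a net. Its points have size $(L+j)^{O(1)}$, regardless of earlier computations.

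Each vertex of a simplex of stage $j$ is now a convex combination of the vertices of $X_0$, which we take to be vertices of $D$, and of $O(js\log s)$ net points. The coefficients have polynomial size. Hence all subproblems and keys have size $(L+j)^{O(1)}$. Step 4 is carried out by sorting the keys.

It remains to pass from an approximate to an exact solution, which we do in the manner of [20]. Call $x\in D$ *critical* if, for some face containing $x$, the form $q$ is positive definite on the directions of the face and $x$ minimizes $F$ on its affine hull. Vertices are critical. A critical point is determined by a nonsingular linear system formed from the data. So its value has denominator at most $2^{\pi(L)}$, for a fixed polynomial $\pi$.

From any $x\in D$ one can reach a critical point without increasing $F$. Consider the smallest face containing $x$. If it has a direction $v\ne0$ with $q(v)\le0$, orient $v$ so that $\langle\nabla F(x),v\rangle\le0$ and move to the boundary of the face. Otherwise move toward the minimizer of $F$ on its affine hull, until that point or the boundary is reached. At most $n+1$ moves are needed. The direction or target can be chosen to depend only on the face, up to sign, and to have polynomial size. So each move adds only $L^{O(1)}$ to the size of the homogeneous coordinates of $x$.

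In particular $F^*$ is a critical value. Run Algorithm 1 with $\varepsilon_0=2^{-2\pi(L)-1}$ and descend from its output. The critical value reached is within $\varepsilon_0$ of $F^*$, hence equal to it. The time bound follows from Theorem 1, since $T_\sigma(2\varepsilon_0)\le T_\sigma(0)$ and $\log(2+R/\varepsilon_0)=L^{O(1)}$. ∎

*Remark 3.* By Proposition 1(i), for $m=1$ and bounded $D$ the running time is within a polynomial factor of the number of intervals of the parametric method. The dependence on $\sigma$ in Theorem 2 cannot be made polynomial unless P = NP, even for $k=1$. Indeed, if $\sigma$ is the number of constraints, then $S=D$ and $\ell=F^*$ give $T_\sigma(0)=1$, while the problem is NP-hard [17].

## 7. Lower Bound and Examples

Algorithm 1 uses $D$ only through *convex queries*. Such a query specifies a closed convex function, possibly taking the value $+\infty$. The answer is a minimizer over $D$, or the statement that the function is infinite on $D$.

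**Theorem 3.** *Let $k\ge1$, $0<\varepsilon\le1/12$, and $F(y,z)=\langle y,z\rangle$ on $R^k\times R^k$. Put $r=\lfloor\log(k/\varepsilon)/\log(12k)\rfloor$. There is a family of polytopes, all with $R\le k$ and $T_{2k}(\varepsilon)=1$, on which every deterministic algorithm using only convex queries needs at least $(r+1)^k-1$ of them in the worst case to find an $\varepsilon$-optimal solution.*

Thus the exponent $k+1$ in Theorem 1 cannot be replaced by a number less than $k$.

*Proof.* For $a\in\{0,\dots,r\}^k$ let $w_a\in[0,1]^{2k}$ have coordinates $y_i=(12k)^{-a_i}$ and $z_i=(\varepsilon/k)(12k)^{a_i}$. Then $F(w_a)=\varepsilon$, and $q(w_a,w_{a'})\ge6\varepsilon$ for $a\ne a'$. Let $D_\circ$ be the convex hull of the midpoints of all pairs of distinct points $w_a$. The family consists of the polytopes $D_a=\operatorname{conv}(D_\circ\cup\{w_a\})$. For each of them, the nonnegative orthant with $\ell=0$ is an $\varepsilon$-certificate.

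A point of $D_\circ$ is a convex combination of the $w_a$ with weights $\mu_a\le1/2$. Its value is therefore at least $6\varepsilon(1-\sum\mu_a^2)\ge3\varepsilon$, and it is not $\varepsilon$-optimal for any $D_a$.

A convex set disjoint from $D_\circ$ meets at most one $D_a$. Otherwise it contains a segment joining $D_a$ to $D_{a'}$, and some affine function is positive on this segment and nonpositive on $D_\circ$. That function is positive at $w_a$ and $w_{a'}$, hence at their midpoint, which lies in $D_\circ$.

Answer every query $\varphi$ as for $D_\circ$. The set $\{\varphi<\inf_{D_\circ}\varphi\}$ is convex and disjoint from $D_\circ$, so the answer is valid for all but at most one $D_a$. After fewer than $(r+1)^k-1$ queries, two polytopes are still consistent with all answers. They have no common point outside $D_\circ$, so the output is wrong for one of them. ∎

In the following examples $\varepsilon\to0$, and the implied constants depend on the instance.

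*Example 1.* Let $m$ be even, and let $J$ be block diagonal with blocks $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Consider

$$\min\{\langle y,z\rangle\mid y\in[0,1]^m,\ z-Jy\in[0,1]^m\}.$$

Since $\langle y,z\rangle=\langle y,z-Jy\rangle$, the optimal value is 0 and $T_{2m}(0)=1$. So Algorithm 1 solves $O(\log^{m+1}(1/\varepsilon))$ linear programs. All points of $P=\{(y,Jy)\mid y\in[0,1]^m\}$ are optimal.

Suppose a fathomed rectangle in $(y,z)$, bounded or not, meets $P$. The intersection lies over a box in $y$, with sides $a_1,\dots,a_m$ say. Apply (5) at its centre, with $v$ having $y_{2i-1}$-component $a_{2i-1}/2$, $z_{2i-1}$-component $-a_{2i}/2$, and no others. This gives $a_{2i-1}a_{2i}\le4\varepsilon$. Hence at least $(4\varepsilon)^{-m/2}$ rectangles are needed, for any subdivision rule and any convex underestimators. This applies in particular to the algorithm of [18] with the factors $y_i,z_i$.

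Next fix any decomposition $q(x)=q_1(x)-\|\Lambda x\|^2$ with $q_1$ positive semidefinite. Subdivide the space of $u=\Lambda x$ into boxes or simplices, and replace $-\|u\|^2$ by its convex envelope on each. The error at $u$ is an average of squared distances from $u$ to vertices of the cell. So every point of $\Lambda P$ must lie within $\sqrt\varepsilon$ of a vertex of a fathomed cell. The map $\Lambda$ is injective on $P$, because $q(v)=0$ and $\Lambda v=0$ imply $q_1(v)=0$, hence $Qv=0$ and $v=0$. Thus the number of cells is again at least of order $\varepsilon^{-m/2}$.

*Example 2.* A change of variables would remove the difficulty for rectangles in Example 1, but this is not always possible. Let $F=x_1x_2-x_3^2$, and let $D$ be the convex hull of the origin and the points $(1,t^2,t)$, $t=1,\dots,7$. Then $F\ge0$ on the cone generated by $D$. So $T_7(0)=1$, and Algorithm 1 needs $O(\log^3(1/\varepsilon))$ subproblems.

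The seven edges through the origin are optimal, and a nonzero linear form vanishes on at most two of them. In any fixed linear coordinate system there is therefore an optimal edge along which all three coordinates vary. A box meeting this edge in a segment of length $l$ contains a ball of radius proportional to $l$ about the midpoint of the segment. If the box is fathomed, (5) gives $l=O(\sqrt\varepsilon)$. So the number of boxes is at least of order $\varepsilon^{-1/2}$.

## 8. Conclusion

For a fixed number of negative eigenvalues and a fixed number of inequalities per cell, a single algorithm comes within a polylogarithmic factor of the smallest spatial branch and bound proof on every bounded instance. It does not need to be told the best coordinates, decomposition or subdivision rule, and it is exact on rational data. The results are theoretical: the constants are large, and no numerical experiments were made. Two questions remain open. One is whether the right exponent of the logarithm is $k$ or $k+1$. The other is how far the dependence on $k$ and $\sigma$ in (1) can be reduced.
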